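# THE RANDOM WALK OF A DEEP RELU NETWORK REVEALS THE ORDER OF ITS LAYERS

Claude

*Autonomous unpublished manuscript*

## Abstract

Between two data points, the slope of a randomly initialized ReLU network jumps at each breakpoint, and these jumps have been described as the steps of a random walk. We ask whether one path of this walk reveals the order in which the layers are stacked. For networks of fixed depth, with widths of order $m$ and at least two outputs, the answer changes at $\sqrt m$ steps, up to logarithmic factors. Below this threshold, the walk is close in total variation to one with independent steps. The step law is a Laplace mixture that does not depend on the order of the layers. Above the threshold, an explicit estimator recovers the depth and every width, in order, with vanishing relative error. With a single output, $m^{2/3+\epsilon}$ steps suffice for almost every architecture. The method, which we call **echo analysis**, finds short runs of breakpoints produced by one hidden unit. Recovery also holds after posterior sampling and after a noisy form of SGD.

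## 1 Introduction

A ReLU network is piecewise linear on the segment between two data points. Anonymous (2019) calls the jumps of its slope *gradient gaps*. That paper linearizes all layers but one, treats the resulting gaps as the steps of a Gaussian random walk, and uses the walk to study implicit regularization. In the network itself, however, a hidden unit can switch several times, and all gaps pass through the same later layers. This raises a first question.

**Question 1.** *For how many steps is the slope of a deep network a random walk with independent steps?*

Dependence between steps may also carry information. Consider two Gaussian networks whose hidden layers have widths $(m,2m,3m)$ and $(3m,2m,m)$. They have the same Gaussian process limit. To leading order they also have the same number of breakpoints and the same distribution of gaps.

**Question 2.** *Does one path of the walk determine the widths in their correct order?*

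Both questions have the same answer, and it comes from one mechanism. A unit that crosses zero at a shallow angle may soon cross again. We call such a run of breakpoints an *echo*. The rate of echoes is proportional to the number of layers before the unit. The angle between the gaps of an echo depends on the number of layers after it. Echoes first appear after about $\sqrt m$ steps, when they both end the independence and expose the order of the layers.

**Difference from reverse engineering.** Rolnick & Kording (2020) recover an architecture from the way activation boundaries bend where they intersect. Our problem differs in two respects.

- On a segment, boundaries are isolated points, so no bend or intersection is visible. Every piecewise linear function on a segment is also realized by a shallow network. Identification must therefore be statistical.
- Near our threshold, only about $\sqrt m$ hidden units ever switch. Almost all the units being counted leave no breakpoint.

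**Our Contributions.**

- We prove that about $K$ consecutive steps of the true network, together with their positions, are within total variation distance $\tilde O(K/\sqrt m)$ of an explicit walk with independent steps (Theorem 2).
- With two outputs, we recover every architecture once $K/\sqrt m$ exceeds all powers of $\log m$ (Theorem 6). By Theorem 2, this is optimal up to logarithmic factors.
- With one output, we recover almost every architecture from $m^{2/3+\epsilon}$ steps (Theorem 7). The exceptions to our argument come from identities such as $3^2+4^2=5^2$.

## 2 Preliminaries and Notation

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\phi$ for the ReLU, and a dot for the right derivative. The letters $G,G',\dots$ denote independent standard Gaussian variables or vectors. The letter $R$ denotes an independent Rayleigh variable, with density $xe^{-x^2/2}$ on $(0,\infty)$.

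All limits are as $m\to\infty$. A quantity is $\tilde O(x)$ if its norm is at most $Cx\log^Cm$. Constants may depend on fixed parameters such as the depth, but not on the lengths $\rho$ and $r$ introduced below. We write $x\gg y$ if $x/y$ eventually exceeds every power of $\log m$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(\log^2m)}$. This allows union bounds over polynomially many events.

**Network structure.** We use the network of Anonymous (2019), allowing unequal widths $m_0,\dots,m_L$:
$$g^0(x)=Ax,\qquad g^l(x)=W^l\phi(g^{l-1}(x)),\qquad f(x)=B\phi(g^L(x))\in\mathbb R^c .$$
The entries of $A$, $W^l$ and $B$ are independent centered Gaussians with variances $2/m_0$, $2/m_l$ and $2/c$. The integers $L\ge1$ and $c$ are fixed, and $m_l/m\to\alpha_l\in(0,\infty)$.

**Observation window.** Apply Gram–Schmidt to two linearly independent data points, obtaining $v_1,v_2$. By positive homogeneity, observing $f$ on a short initial piece of the segment between the points is the same as observing
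$$F(s):=\sqrt{c/2}\;f(v_1+sv_2),\qquad 0\le s\le\rho .$$
From now on we rescale all weights to be standard Gaussian. Then
$$h^{-1}(s)=(1,s),\qquad z^l=W^lh^{l-1},\qquad h^l=\sqrt{2/m_l}\,\phi(z^l)\quad(0\le l\le L),\qquad F=Bh^L. \tag{1}$$
A *unit* is a pair $\nu=(l,j)$, with preactivation $z_\nu=z^l_j$. The *hidden weights* are $W^0,\dots,W^L$. The *gap* at a breakpoint $t$ is $\Delta(t):=\dot F(t)-\dot F(t-)$.

In the proofs, $1/m\le\rho\le m^{-1/4}$. The window contains on the order of $m\rho$ breakpoints. Deterministically, $h^l$ has at most $\prod_{i\le l}(m_i+1)$ affine pieces, which is polynomial in $m$.

We count zeros with the following classical result.

**Theorem 1** (Rice formula; Azaïs & Wschebor, 2009, Theorems 6.2 and 6.4)**.** *Let $h$ be a continuous, nowhere zero curve with finitely many affine pieces, and let $z=\langle G,h\rangle$. Let $\mathcal T$ be an open set of $k$-tuples $\mathbf t$ at which $z(\mathbf t)=(z(t_i))_i$ has a density $p_{\mathbf t}$. Then, for Borel $\psi\ge0$,*
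$$\mathbb E\sum_{\mathbf t\in\mathcal T:\,z(\mathbf t)=0}\psi(\dot z(\mathbf t))=\int_{\mathcal T}p_{\mathbf t}(0)\,\mathbb E\Big[\psi(\dot z(\mathbf t))\prod_i|\dot z(t_i)|\;\Big|\;z(\mathbf t)=0\Big]d\mathbf t .$$

The cited theorems concern smooth fields and are applied here on each product of pieces. Almost surely $z$ does not vanish at an endpoint of a piece, so every zero has nonzero slope.

## 3 Echo Analysis

We begin with the walk that the network resembles on short windows.

**Definition 3.1** (Laplace walk)**.** Let $\bar m=\sum_lm_l$, and let $\{t_i\}$ be a Poisson process of rate $\bar m/\pi$ on $[0,\rho]$. Independently for each $i$, choose a layer $l$ with probability $m_l/\bar m$, and let $\Delta_i$ be a fresh copy of $\sqrt{2/m_l}\,RG\in\mathbb R^c$. Set
$$F^*(s):=G'+sG''+\sum_i\Delta_i\,\phi(s-t_i).$$

Each coordinate of $RG$ has characteristic function $1/(1+t^2)$, so it is a standard Laplace variable.

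**Theorem 2** (Independent steps)**.** *For $1/m\le\rho\le m^{-1/2}$, the total variation distance between the laws of $F$ and $F^*$ on $[0,\rho]$ is $\tilde O(\rho\sqrt m)$.*

The law of $F^*$ is unchanged when the widths are permuted. Hence, if $m^{-1/2}\gg\rho$, no test distinguishes two orderings of the same widths asymptotically better than a coin toss.

### 3.1 Intuition Behind Echoes

Our results rest on three lemmas, which are proved in Appendix A.

**Step 1.** Each layer adds the same amount of roughness to the hidden curve, whatever its width.

**Lemma 3** (Hidden curves)**.** *W.o.p., the following hold for all $-1\le l\le L$ and $s,s'\in[0,\rho)$, with $\tau=|s-s'|$.*

*(a) The quantities $|h^l(s)|^2-1$, $|\dot h^l(s)|^2-1$ and $\langle h^l(s),\dot h^l(s)\rangle$ are $\tilde O(\rho+m^{-1/2})$.*

*(b) For $q\in\{h^l(s),\dot h^l(s)\}$, we have $\langle\dot h^l(s')-\dot h^l(s),q\rangle=\tilde O(\tau+m^{-1/2})$.*

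*(c) We have $|\dot h^l(s')-\dot h^l(s)|^2=4(l+1)\tau/\pi+\tilde O\big(\tau\sqrt\rho+\sqrt{\tau/m}+1/m\big)$.*

*(d) The angle between $h^l(s)$ and $h^l(s')$ is $\tau(1+\tilde O(\sqrt\rho))$.*

Let $\mathcal G_l$ be the event that these estimates hold up to layer $l$. Given the earlier layers, the slope of a unit in layer $l$ is thus close to a Brownian motion with variance $4l/\pi$ per unit length.

**Step 2.** Gaps from different units are nearly independent. Gaps from the same unit are nearly parallel, and each later layer separates them a little more.

**Lemma 4** (Gaps)**.** *W.o.p., the breakpoints of $F$ in $(0,\rho)$ are exactly the zeros of the units, and no two units share a zero. At a zero $t$ of $\nu=(l,j)$,*
$$\Delta(t)=\sqrt{2/m_l}\;|\dot z_\nu(t)|\;Bu(t), \tag{2}$$
*where $u(t)$ depends only on the hidden weights and has the following properties.*

*(a) Its inner products with $h^L(0)$, with $\dot h^L(0)$, and with $u(t')$ for any zero $t'$ of another unit, are $\tilde O(m^{-1/2})$.*

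*(b) If $t'$ is a zero of the same unit and $\tau=|t-t'|\ge0$, then*
$$\langle u(t),u(t')\rangle=1-(L-l)\tau/\pi+\tilde O(\tau\sqrt\rho+m^{-1/2}).$$

Let $\mathcal G\subset\mathcal G_L$ be the event, determined by the hidden weights, that the estimates of both lemmas hold.

**Step 3.** We count repeated zeros of one unit. Call a unit of layer $l$, with preactivation $z$, *regular* if
$$|\dot z(s)-\dot z(s')|\le\log m\cdot|\dot h^{l-1}(s)-\dot h^{l-1}(s')|\qquad\text{for all }s,s'\in[0,\rho).$$
Given the earlier layers, this holds w.o.p., by a union bound over pairs of pieces. Between two zeros, $\dot z$ takes both signs. On $\mathcal G_{l-1}$, a regular unit with zeros $t\ne t'$ therefore satisfies
$$|\dot z(s)|=\tilde O\big((|s-t|+|t-t'|+1/m)^{1/2}\big)\qquad\text{for all }s\in[0,\rho). \tag{3}$$

**Definition 3.2** (Echo)**.** Fix $k\ge2$ and a length $r$. A tuple $0<t_1<\dots<t_k<\rho$ is *spaced* if $r<t_{i+1}-t_i<2r$ for all $i$. An *echo* is a spaced tuple of zeros of one unit. It is *clean* if the unit is regular and $|\dot z(t_i)|\ge\sqrt r/\log m$ for all $i$.

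Units of layer $0$ are affine, so they have no echoes.

**Lemma 5** (One unit)**.** *Consider a unit of layer $l$, and condition on earlier layers for which $\mathcal G_{l-1}$ holds. All the following estimates are uniform in the conditioning.*

*(i) The points $(t,|\dot z(t)|)$ with $z(t)=0$ have intensity*
$$\frac{\sigma_t\,dt}{\pi|h^{l-1}(t)|}\otimes\mathrm{Law}(\sigma_tR),\qquad\text{where }\sigma_t=1+\tilde O(\rho+m^{-1/2}).$$

*For the remaining parts, let $l\ge1$, $r=o(\rho)$ and $mr\rho\gg1$.*

*(ii) Let $2\le j\le k$. An interval of length $2kr$ contains on average $O(r^2)$ $j$-tuples of zeros with mutual distances above $r$.*

*(iii) There are a constant $\kappa>0$ and a random variable $\xi>0$, depending only on $k$, such that for bounded continuous $\psi$,*
$$\mathbb E\sum_{\rm echoes}\psi\big(|\dot z(t_1)|/\sqrt{lr}\big)=\big(\kappa\,\mathbb E\psi(\xi)+o(1)\big)\,l\,r\rho .$$
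*For $k=2$, we have $\kappa=(6\sqrt3+\pi)/(9\pi^3)$.*

*(iv) The mean number of echoes that are not clean is $o(r\rho)$. The number $Y$ of clean echoes satisfies $\mathbb EY^2=\tilde O(r\rho)$.*

The whole network thus has about $mr\rho$ echoes. Since $r<\rho$, this explains the threshold $\rho=m^{-1/2}$.

### 3.2 Proof of Theorem 2

*Positions and slopes.* Let $\Xi_l$ be the set of points $(t,|\dot z(t)|)$ contributed by the zeros of layer $l$. Condition on the earlier layers, on $\mathcal G_{l-1}$. The units then contribute independently, each with the intensity $\mu$ of Lemma 5(i). Its total mass is $|\mu|=O(\rho)$.

Let $N_\nu$ be the number of zeros of a unit. If the unit is regular and $N_\nu\ge2$, then (3) shows that all its slopes are $\tilde O(\sqrt\rho)$. Since $\mathbb P(R\le x)\le x^2/2$, Lemma 5(i) gives
$$\mathbb E[N_\nu;\,N_\nu\ge2]=\tilde O(\rho^2). \tag{4}$$
Irregular units contribute negligibly here, because $N_\nu$ is polynomially bounded.

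Consider the process that is empty with probability $1-|\mu|$ and otherwise has one point of law $\mu/|\mu|$. By (4), it is within $\tilde O(\rho^2)$ of the unit's contribution in total variation. It is also within $O(\rho^2)$ of a Poisson process of intensity $\mu$. Hence $\Xi_l$ is within $\tilde O(m\rho^2)$ of a Poisson process of intensity $m_l\mu$.

Let $\mu^*=\pi^{-1}dt\otimes\mathrm{Law}(R)$. Since $\rho\le m^{-1/2}$, Lemmas 3(a) and 5(i) give
$$H^2:=m_l\int(\sqrt\mu-\sqrt{\mu^*})^2=\tilde O(\rho).$$
The two Poisson laws have Hellinger affinity $e^{-H^2/2}$, so their total variation distance is at most $H$. Proceeding layer by layer, $(\Xi_0,\dots,\Xi_L)$ is within $\tilde O(m\rho^2+\sqrt\rho)$ of independent Poisson processes with intensities $m_l\mu^*$.

*Gaussian factors.* By (4), except with probability $\tilde O(m\rho^2)$, the event $\mathcal G$ holds and no unit has two zeros. Fix such hidden weights, with zeros $t_1,\dots,t_N$. By Lemmas 3 and 4, the Gram matrix of
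$$h^L(0),\ \dot h^L(0),\ u(t_1),\dots,u(t_N)$$
is $I+E$, where $\|E\|_F=\tilde O((N+2)/\sqrt m)$. By Pinsker's inequality, the images of these vectors under $B$ are within $O(\|E\|_F)$ of independent standard Gaussian vectors. Since $\mathbb E[N;\mathcal G]=O(m\rho)$, the mean error is $\tilde O(\rho\sqrt m)$.

The function $F$ is determined by $F(0)$, $\dot F(0)$, its breakpoints and the gaps (2). The two replacements above turn it into $F^*$. Both $m\rho^2$ and $\sqrt\rho$ are at most $\rho\sqrt m$, which proves the theorem. ∎

## 4 Recovery

We now show that slightly longer windows determine the architecture.

**Setting.** An estimator receives the exact function $F$ on $[0,\rho]$ and the reference scale $m$. It does not receive $L$ or the ratios $\alpha_l$, and it is not told which unit produced a breakpoint. It *recovers the architecture* if its outputs satisfy $\mathbb P(\hat L=L)\to1$ and $\hat m_l/m_l\to1$ in probability for each $0\le l\le L$.

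**Theorem 6** (Two outputs)**.** *Let $c\ge2$ and $\rho\gg m^{-1/2}$. There is an estimator that recovers every architecture.*

Call an architecture *rigid* if no other vector in $(0,\infty)^L$ gives the same measure as $(\alpha_1,\dots,\alpha_L)$ in the formula
$$\sum_{l=1}^Ll^2\,\delta_{l/\alpha_l}. \tag{5}$$

**Theorem 7** (One output)**.** *Let $c=1$ and $\rho=m^{-\gamma}$ with $0<\gamma<1/3$. There is an estimator that recovers every rigid architecture.*

If the numbers $l/\alpha_l$ are distinct, the mass of each atom in (5) identifies its layer. So almost every architecture is rigid, as is every architecture with nonincreasing widths. Every architecture with at most five hidden layers is also rigid, because the subsets of $\{1,4,9,16\}$ have distinct sums. Rigidity first fails at $L=5$, where $(\alpha_3,\alpha_4,\alpha_5)=(3a,4a,5b)$ and $(3b,4b,5a)$ give the same measure.

**Corollary 8** (Training)**.** *Theorems 6 and 7 remain true for any law $P$ of the weights whose Kullback–Leibler divergence from the initial law $P_0$ is bounded in $m$.*

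*Proof.* For every event $E$, data processing gives $P(E)\log(1/P_0(E))\le\mathrm{KL}(P\|P_0)+\log2$. Hence $P_0(E)\to0$ implies $P(E)\to0$. ∎

One example is the posterior $dP\propto e^{-\mathcal L}dP_0$, where $\mathcal L$ is any fixed multiple of the squared loss on a fixed dataset. By Jensen's inequality, its divergence is at most $\mathbb E_{P_0}\mathcal L$, which does not depend on $m$.

Another example is a fixed number $T$ of steps of noisy SGD on the standardized weights,
$$\theta\leftarrow\sqrt{1-\epsilon^2}\,\theta-\eta g+\epsilon G,$$
with fixed $\eta,\epsilon$ and with the minibatch gradient $g$ clipped to norm $C$. The chain with $g=0$ preserves $P_0$, so the chain rule bounds the divergence by $T\eta^2C^2/(2\epsilon^2)$.

**Proof sketch of recovery.** The full proofs are in §A.4–A.6. The quadratic variation of the slope gives $L$, and the number of breakpoints gives $\bar m$. The main task is to find $m_1,\dots,m_L$.

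By (2) and (3), the gaps in an echo have size about $\sqrt{r/m}$, far below the typical size $m^{-1/2}$. Given a slack factor $\lambda$, call a breakpoint *small* if $|\Delta(t)|\le\lambda\sqrt{r/m}$. With two outputs, define
$$\Phi(y):=\frac1{mr\rho}\,\#\Big\{\text{spaced pairs of small breakpoints with }\angle(\Delta(t_1),\Delta(t_2))\le y\sqrt{2(t_2-t_1)/\pi}\Big\}.$$
For suitable $r$ and $\lambda$, almost every pair counted is an echo, and for each $y>0$,
$$\Phi(y)\longrightarrow\frac{6\sqrt3+\pi}{9\pi^3}\sum_{l=1}^L l\,\alpha_l\,\frac{y}{\sqrt{y^2+L-l}}\qquad\text{in probability}. \tag{6}$$
Evaluating $\Phi$ at $L$ points gives a linear system for the ordered widths.

With one output there are no informative angles. We instead use longer tuples to exclude chance coincidences, and we read the measure (5) from the sizes of their gaps.

## 5 Related Work

Balduzzi et al. (2017) showed that the slope of a wide shallow ReLU network resembles Brownian motion. Anonymous (2019) developed the random walk picture for deep networks. Hanin & Rolnick (2019) showed that the mean number of breakpoints grows linearly with the number of units. Kogan et al. (2025) and Özkan & Hirsch (2026) computed its leading term. Lemma 5(i) is the bias-free case of the conditional Kac–Rice formula of Özkan & Hirsch. Their networks have biases in every layer, which makes the breakpoint rate depend on the layer. In (1) that signal is absent, and we need the joint law of several breakpoints and their gaps.

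Rolnick & Kording (2020), Phuong & Lampert (2020) and Grillo & Montúfar (2026) study identification from the function on a full-dimensional input domain. Carlini et al. (2020) extract the weights of a known architecture from gradient jumps, and Abad et al. (2026) exploit vector-valued outputs for such extraction. These approaches use several input directions. We know of no earlier threshold for recovering the order of the layers from one segment.

Several ingredients are classical. The Gaussian wedge integrals are those behind the arc-cosine kernels (Cho & Saul, 2009). The product of gate correlations in Lemma 4(b) also appears in the neural tangent kernel (Arora et al., 2019). The leading term of Lemma 3(c), and with it the idea of our depth estimate, is implicit in known kernel expansions (Bietti & Bach, 2021). The abundance of close zeros for Gaussian processes with a rough derivative goes back at least to Longuet-Higgins (1962).

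## 6 Conclusion

The slope of a deep Gaussian ReLU network is a walk with independent Laplace-mixture steps for about $\sqrt m$ steps. With two outputs, echoes then reveal the whole ordered architecture. For one output, our theorems place the threshold for rigid architectures between $m^{1/2}$ and $m^{2/3}$ steps, and they do not settle the non-rigid case. Corollary 8 does not cover noiseless SGD.

## A Proofs

Let $D^l(s)$ be the diagonal matrix with entries $\mathbf 1\{z^l_j(s)>0\}$, and set $M^l_s:=\sqrt{2/m_l}\,D^l(s)W^l$. Then $h^l(s)=M^l_sh^{l-1}(s)$. If no unit of layer $l$ vanishes at $s$, then also $\dot h^l(s)=M^l_s\dot h^{l-1}(s)$.

### A.1 Proof of Lemma 3

First, (a) and (c) imply (d). Indeed, for $s<s'$ they give
$$h^l(s')-h^l(s)=\tau\big(\dot h^l(s)+\tilde O(\sqrt\rho)\big),$$
and the pair $h^l(s),\dot h^l(s)$ is orthonormal up to $\tilde O(\sqrt\rho)$. This also shows that the unit vector $e$ obtained by orthogonalizing $h^l(s')$ against $h^l(s)$ equals $\dot h^l(s)+\tilde O(\sqrt\rho)$.

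We prove (a)–(c) by induction. The case $l=-1$ is immediate. Condition on the layers before $l$, assume $\mathcal G_{l-1}$, and write $h=h^{l-1}$.

*Reduction to a grid.* Divide $[0,\rho)$ into polynomially many half-open cells of length at most $1/m$ on which $h$ is affine. By (d), each unit changes sign in a given cell with probability $O(1/m)$, independently of the other units. So w.o.p. at most $\log^2m$ units change sign in each cell, and all their slopes are $\tilde O(1)$. Thus $\dot h^l$ varies by $\tilde O(m^{-1/2})$ within a cell. The error terms in (a)–(c) absorb this variation, so it suffices to treat left endpoints $s\le s'$ of cells.

Let $w$ be a row of $W^l$. Put $p=\dot h(s)$ and $p'=\dot h(s')$. Let $\chi$ and $\chi'$ be the indicators of $w\cdot h(s)>0$ and $w\cdot h(s')>0$. The symmetry $w\mapsto-w$ gives
$$2\,\mathbb E[\chi\,(w\cdot a)(w\cdot b)]=\langle a,b\rangle\qquad\text{for all }a,b. \tag{7}$$

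The event $\chi\ne\chi'$ has probability $\theta/\pi$, where $\theta$ is the angle between $h(s)$ and $h(s')$. Condition on this event. The projection of $w$ onto the plane of these two vectors has Rayleigh length and an independent direction within angle $\theta$ of $\pm e$. The rest of $w$ is an independent standard Gaussian. Hence the conditional second and fourth moments of $w\cdot a$ are $O(|a|^2)$ and $O(|a|^4)$. Since $\mathbb ER^2=2$, we also have
$$\mathbb E[(w\cdot p)^2\mid\chi\ne\chi']=2+\tilde O(\sqrt\rho). \tag{8}$$

*Parts (a) and (b).* Each inner product at layer $l$ is an average of $m_l$ independent subexponential variables. It is therefore within $\tilde O(m^{-1/2})$ of its mean, w.o.p. In (a), identity (7) shows that the mean is the corresponding quantity at layer $l-1$. In (b), with $q=h(s)$ or $q=p$, the variable being averaged is
$$2\chi\,(w\cdot(p'-p))(w\cdot q)+2\chi(\chi'-1)(w\cdot p')(w\cdot q).$$
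Its mean is $\langle p'-p,q\rangle+O(\theta)$. Both parts follow from the induction hypothesis.

*Part (c).* Here we average $S=2(U+V)^2$, where $U=(\chi-\chi')\,w\cdot p$ and $V=\chi'\,w\cdot(p-p')$. By (7), (8) and the conditional moment bounds,
$$2\mathbb EV^2=|p-p'|^2,\qquad 2\mathbb EU^2=4\tau/\pi+\tilde O(\tau\sqrt\rho),\qquad\mathbb E|UV|=O(\theta|p-p'|)=\tilde O(\tau\sqrt\rho).$$
Moreover, $\mathbb ES^2=O(\theta+|p-p'|^4)=\tilde O(\tau+1/m)$.

Truncating $S$ at $\log^2m$ changes nothing w.o.p., and it changes the mean by $e^{-\Omega(\log^2m)}$. Bernstein's inequality then bounds the deviation of the average by $\tilde O(\sqrt{\tau/m}+1/m)$, w.o.p. This proves (c). ∎

### A.2 Proof of Lemma 4

On $\mathcal G_L$ the hidden curves do not vanish. Reveal the units one at a time, layer by layer. Almost surely each is nonzero at all the zeros found so far, so exactly one gate changes at each zero.

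At a zero $t$ of $\nu=(l,j)$, the slope $\dot h^l$ jumps by $\sqrt{2/m_l}\,|\dot z_\nu(t)|e_j$, where $e_j$ is the $j$th coordinate vector. This gives (2) with
$$u^l(t):=e_j,\qquad u^i(t):=M^i_tu^{i-1}(t)\quad(l<i\le L),\qquad u(t):=u^L(t).$$

Let $x,x'$ be unit vectors at angle $\theta\in(0,\pi)$, and put $e_\pm=(x\pm x')/|x\pm x'|$. Integration in polar coordinates gives
$$2\,\mathbb E\big[\mathbf 1\{w\cdot x>0,\ w\cdot x'>0\}\,ww^\top\big]=\Big(1-\frac\theta\pi\Big)I+\frac{\sin\theta}\pi\big(e_+e_+^\top-e_-e_-^\top\big).$$
Note that $\sin\theta\le|x\pm x'|$.

Now let the points $s,s'$ and the bounded vectors $p,q$ depend only on the layers before $i$. Let $\theta$ be the angle between $h^{i-1}(s)$ and $h^{i-1}(s')$. The last identity and subexponential concentration give, w.o.p.,
$$\langle M^i_sp,M^i_{s'}q\rangle=\Big(1-\frac\theta\pi\Big)\langle p,q\rangle+O\big(|\langle q,h^{i-1}(s)\rangle|+|\langle q,h^{i-1}(s')\rangle|\big)+\tilde O(m^{-1/2}). \tag{9}$$
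When $s=s'$, the middle term is absent, by (7). We apply (9) only at $0$ and at zeros of layers before $i$. These points are determined by those layers and are polynomially many, so a union bound applies.

Taking $s=s'=t$ in (9) gives $|u^i(t)|^2=1+\tilde O(m^{-1/2})$. In particular $Bu(t)\ne0$ almost surely, so every zero is a breakpoint.

Let $t,t'$ be zeros in layers $l\le l'$. We claim that for $i\ge l'$,
$$\langle u^i(t'),h^i(s)\rangle=\tilde O(m^{-1/2})\quad(s\in\{0,t,t'\}),\qquad\langle u^i(t'),\dot h^i(0)\rangle=\tilde O(m^{-1/2}). \tag{10}$$
For $i=l'$, these inner products are single coordinates of $h^{l'}(s)$ and $\dot h^{l'}(0)$. All such coordinates are $\tilde O(m^{-1/2})$ w.o.p., by a union bound over the endpoints of the pieces of $h^{l'-1}$. The induction step is (9) with $s'=t'$ and $q=u^{i-1}(t')$, taking $p=h^{i-1}(s)$, or taking $s=0$ and $p=\dot h^{i-1}(0)$.

Finally, apply (9) with $p=u^{i-1}(t)$ and $q=u^{i-1}(t')$. By (10) and Lemma 3(d),
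$$\langle u(t),u(t')\rangle=\big(1-\tau/\pi+\tilde O(\tau\sqrt\rho)\big)^{L-l'}\langle u^{l'}(t),u^{l'}(t')\rangle+\tilde O(m^{-1/2}).$$
The inner product on the right is $1$ for the same unit and $0$ for different units of the same layer. If $l<l'$, it is one coordinate of $M^{l'}_tu^{l'-1}(t)$, which is $\tilde O(m^{-1/2})$ w.o.p. This proves (a) and (b). ∎

### A.3 Proof of Lemma 5

Write $h=h^{l-1}$. Given $z(t)=0$, the slope $\dot z(t)$ is a centered Gaussian with variance $\sigma_t^2=|\dot h|^2-\langle h,\dot h\rangle^2/|h|^2$. Theorem 1 with $k=1$ and Lemma 3(a) give (i).

For the other parts, let $\sigma^2=4l/\pi$. For a base point $a$ and a scale $d\in[r,\rho]$, define
$$X(x):=\frac{\dot z(a+dx)-\dot z(a)}{\sigma\sqrt d},\qquad\bar X(x):=\frac1x\int_0^xX,$$
where $x\le2k$ and $a+dx<\rho$. Compare $(z(a),\dot z(a),X)$ with two standard Gaussians and a standard Brownian motion, all independent. By Lemma 3(a)–(c) and polarization, their covariances differ by
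$$\tilde O\big(\sqrt\rho+(md)^{-1/2}\big)=o(1), \tag{11}$$
uniformly. Here we used $mr\ge1/\rho\ge m^{1/4}$.

*Parts (ii) and (iii).* Consider $t_1<\dots<t_j$ with spacings above $r$ and span at most $2kr$. Take $a=t_1$, $d=r$ and $x_i=(t_i-t_1)/r$. Define
$$Z_1=z(t_1),\qquad Z_2=\dot z(t_1)+\sigma\sqrt r\,\bar X(x_2),\qquad Z_i=\bar X(x_i)-\bar X(x_2)\quad(3\le i\le j),$$
and put $V_i=X(x_i)-\bar X(x_2)$ for $1\le i\le j$. Then
$$z(t_2)=Z_1+rx_2Z_2,\qquad z(t_i)=Z_1+rx_i(Z_2+\sigma\sqrt r\,Z_i)\quad(i\ge3).$$
This change of variables is triangular, with determinant $r^{j-1}(\sigma\sqrt r)^{j-2}x_2\cdots x_j$. On $Z=0$ we have $\dot z(t_i)=\sigma\sqrt r\,V_i$. Since $d\mathbf t=r^{j-1}dt_1\,dx_2\cdots dx_j$, the measure integrated in Theorem 1 becomes
$$\sigma^2r\;\frac{p_Z(0)}{x_2\cdots x_j}\;\mathbb E\Big[\psi(\sigma\sqrt r\,V)\prod_i|V_i|\;\Big|\;Z=0\Big]\,dt_1\,dx_2\cdots dx_j. \tag{12}$$

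We check that $(Z,V)$ is nondegenerate in the limit (11). There, $Z_1$ and $Z_2$ are independent standard Gaussians, independent of the other coordinates. The variables $V_1,\dots,V_j,Z_3,\dots,Z_j$ are integrals of Brownian motion against signed measures of total mass zero. Such an integral has variance zero only if the measure vanishes. These measures are linearly independent: the atom at $x_i$ determines the coefficient of $V_i$, and the density on $(x_{i-1},x_i)$ then determines that of $Z_i$, starting from $i=j$.

The points $(x_2,\dots,x_j)$ range over a compact set on which they stay separated, so the nondegeneracy is uniform. The Gaussian densities in (12) therefore converge uniformly, with a common Gaussian bound, to positive limits that do not depend on $l$ or $t_1$.

Integrating (12) over $t_1$ in an interval of length $2kr$ proves (ii). Integrating over all spaced $k$-tuples proves (iii), since the endpoint $\rho$ affects only a fraction $O(r/\rho)$ of them. Here $\kappa$ is the limiting total mass divided by $lr\rho$, and $\xi$ has the law of $\sqrt{4/\pi}\,|V_1|$ under the normalized limiting measure.

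For $k=2$, the limiting variables $V_1,V_2$ have variance $x_2/3$ and correlation $-1/2$. Hence $\mathbb E|V_1V_2|=x_2\big(\frac1{\sqrt3\pi}+\frac1{18}\big)$. With $p_Z(0)=1/(2\pi)$, this gives the stated value of $\kappa$.

*Part (iv).* If some slope is below $\sqrt r/\log m$, then one factor $|V_i|$ in (12) is $O(1/\log m)$. The mean number of such echoes is therefore $O(r\rho/\log m)$. Irregular units contribute negligibly, as in (4). This proves the first assertion.

By (3), each zero in a clean echo is at distance at least $r/\log^Cm$ from every other zero of the unit. So, for each multiple $a$ of $r$, only $\tilde O(1)$ clean echoes start in $[a,a+r)$. If one does, then (3) implies the event
$$E_a=\big\{|z(a)|\le r^{3/2}\log^Cm,\ \ |\dot z(a)|\le r^{1/2}\log^Cm\big\}.$$
By (11), $\mathbb P(E_a)=\tilde O(r^2)$.

For $d\ge r$ we have $z(a+d)=z(a)+d\dot z(a)+\sigma d^{3/2}\bar X(1)$. By (11), the density of $(z(a),\dot z(a),z(a+d))$ is then $O(d^{-3/2})$. This gives $\mathbb P(E_a\cap E_{a+d})=\tilde O(r^2(r/d)^{3/2})$. Summing over pairs of grid points,
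$$\mathbb EY^2=\tilde O\Big(\frac\rho r\cdot r^2\Big(1+\sum_{i\ge1}i^{-3/2}\Big)\Big)=\tilde O(r\rho).\qquad∎$$

### A.4 Steps Common to Both Recovery Theorems

In this subsection, $m^{-1/2}\le\rho\le m^{-1/4}$, $r=o(\rho)$ and $mr\rho\gg1$.

**Depth.** Let $K=\lfloor\log m\rfloor$ and $d=\rho/(K+1)$. Given the hidden weights, the increments $\dot F_1(id)-\dot F_1((i-1)d)$, $1\le i\le K$, of the first output are jointly Gaussian. On $\mathcal G$, Lemma 3(c) shows that their covariances are $d\big(4(L+1)\delta_{ii'}/\pi+o(1)\big)$, uniformly. Their sum of squares, multiplied by $\pi/(4Kd)$, therefore has mean $L+1+o(1)$ and variance $o(1)$. Rounding it and subtracting one gives $\hat L$.

**Total width.** A unit has on average $(1+o(1))\rho/\pi$ zeros, by Lemma 5(i). This count is at least the indicator of $z(0)z(\rho)<0$, which has the same asymptotic mean by Lemma 3(d). Within each layer, apply Markov's inequality to the differences and Chebyshev's inequality to the conditionally independent indicators. The number $N$ of breakpoints then satisfies $\pi N/(m\rho)\to\sum_l\alpha_l$ in probability.

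It is therefore enough to estimate $\alpha_1,\dots,\alpha_L$ with $L$ known. We then set $\hat m_l=\hat\alpha_lm$ for $l\ge1$, and $\hat m_0=\pi N/\rho-\sum_{l\ge1}\hat m_l$.

**Products over distinct units.** Let $H_1,\dots,H_b$ be nonnegative functionals of the preactivations of distinct units. Suppose that $H_i$ belongs to layer $l_i$, and that its mean given the earlier layers is at most $a_i$ on $\mathcal G_{l_i-1}$. Then
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\prod_iH_i\Big]\le\prod_ia_i. \tag{13}$$
To see this, bound $\mathbf 1_{\mathcal G}$ by $\prod_i\mathbf 1_{\mathcal G_{l_i-1}}$ and integrate out the layers from last to first. Units of the same layer are conditionally independent.

**Echoes are small.** Let $\lambda$ be a positive power of $m$. W.o.p., all the vectors $Bu(t)$ are $\tilde O(1)$. By (2) and (3), every breakpoint of every echo is then small.

**Lemma 9** (Law of large numbers for echoes)**.** *Attach a uniformly bounded random variable $H_{\mathbf t}$ to each echo $\mathbf t$. Suppose that, given hidden weights in $\mathcal G$, the following hold uniformly.*

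- *For an echo of layer $l$, the mean of $H_{\mathbf t}$ is $\Psi_l(|\dot z(t_1)|/\sqrt{lr})+o(1)$, where $\Psi_l$ is bounded and continuous.*
- *Variables attached to different units have covariance $o(1)$.*

*Then $(mr\rho)^{-1}\sum_{\mathbf t}H_{\mathbf t}\to\kappa\sum_{l=1}^Ll\alpha_l\,\mathbb E\Psi_l(\xi)$ in probability.*

*Proof.* By Lemma 5(iv) and Markov's inequality, we may keep only the clean echoes. Let $Y_\nu$ be their number for the unit $\nu$. By Lemma 5(iii) and (iv),
$$\sum_\nu Y_\nu=O_{\mathbb P}(mr\rho),\qquad\sum_\nu Y_\nu^2=o_{\mathbb P}((mr\rho)^2).$$
Given the hidden weights, the variance of $\sum H_{\mathbf t}$ is at most $O(\sum Y_\nu^2)+o(1)(\sum Y_\nu)^2$. We may therefore replace each $H_{\mathbf t}$ by the corresponding value of $\Psi_l$.

Given the earlier layers, the contribution of layer $l$ is now a sum of $m_l$ independent terms. Its mean is given by Lemma 5(iii), up to $o(mr\rho)$. Its variance is $\tilde O(mr\rho)$ by Lemma 5(iv). Since $mr\rho\gg1$, Chebyshev's inequality finishes the proof. ∎

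### A.5 Proof of Theorem 6

Keep only the first two outputs, and shorten the window if necessary so that $\rho\le m^{-9/20}$. Take
$$k=2,\qquad r=(\rho\,m^{-1/2})^{1/2},\qquad\lambda=m^{1/100}.$$
Then $r\gg m^{-1/2}$, $r=o(\rho)$ and $mr\rho\gg1$. Fix $y>0$. We first prove (6).

*Pairs from different units.* Condition on hidden weights in $\mathcal G$. By Lemma 4, the density of $(Bu(t_1),Bu(t_2))$ at $(a,a')\in\mathbb R^2\times\mathbb R^2$ is at most $Ce^{-(|a|^2+|a'|^2)/4}$. Integrating in polar coordinates, the probability that the pair is counted is at most
$$C\sqrt r\,\prod_{i=1,2}\min\big(1,\lambda^2r/\dot z(t_i)^2\big),$$
where $\dot z(t_i)$ is the slope of the unit that vanishes at $t_i$.

We have $\mathbb E\min(1,\delta^2/R^2)=O(\delta^2\log(1/\delta))$ as $\delta\to0$. Sum one factor of the product over the zeros of one unit in an interval of length $3r$. By Lemma 5(i), this sum has mean $\tilde O(\lambda^2r^2)$.

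Every spaced pair lies in one of $O(\rho/r)$ such intervals. By (13), the mean number of counted pairs from different units, on $\mathcal G$, is
$$\tilde O\Big(\frac\rho r\cdot m^2\cdot\sqrt r\cdot\lambda^4r^4\Big)=mr\rho\cdot\tilde O(m\lambda^4r^{5/2})=o(mr\rho).$$

*Echoes.* For an echo of layer $l$, put $\epsilon=\sqrt{2(t_2-t_1)/\pi}$, $u=u(t_1)$ and $q=(u(t_2)-u(t_1))/\epsilon$. Since $r\gg m^{-1/2}$, Lemma 4(b) gives, uniformly,
$$|u|^2\to1,\qquad|q|^2\to L-l,\qquad\langle u,q\rangle\to0.$$
Thus $(Bu,Bq)$ converges in law to $(G,\sqrt{L-l}\,G')$, with $G,G'\in\mathbb R^2$. For echoes of two different units, all cross inner products are $\tilde O(m^{-1/2}/r)=o(1)$, so the two limits are independent.

By (2), the angle between the gaps is $\angle(Bu,Bu+\epsilon Bq)$. As $\epsilon\to0$, the ratio $\angle(a,a+\epsilon b)/\epsilon$ tends to $|\det(a,b)|/|a|^2$, locally uniformly on $a\ne0$. So the angle divided by $\epsilon$ converges in law to $\sqrt{L-l}\,|G''|/|G|$, where $G''$ is a scalar Gaussian.

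The direction of $(G'',G)$ is uniform on the sphere in $\mathbb R^3$, so its first coordinate is uniform on $[-1,1]$. It follows that
$$\mathbb P\big(\sqrt{L-l}\,|G''|/|G|\le y\big)=\frac y{\sqrt{y^2+L-l}},$$
and there is no atom at $y$. These limits hold along every sequence of echoes, or of pairs of echoes from different units, so they are uniform. Lemma 9, applied to the indicator of the angle condition, now proves (6).

*Solving for the widths.* The function $x\mapsto(x+j)^{-1/2}$ is the Laplace transform of $e^{-jt}/\sqrt{\pi t}$. Hence the $L$ functions of $y$ in (6) are linearly independent. For each $L$, fix points $y_1,\dots,y_L>0$ at which their matrix of values is invertible. Solving the linear system (6) at these points gives $\hat\alpha_l\to\alpha_l$ in probability. ∎

### A.6 Proof of Theorem 7

Shorten the window if necessary so that $1/4\le\gamma<1/3$. Choose $\beta\in(2/3,1-\gamma)$, and take
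$$r=m^{-\beta},\qquad b=(3\beta-2)/4,\qquad\lambda=m^b,\qquad k=\lceil1/b\rceil .$$
Then $r=o(\rho)$, $mr\rho\gg1$, $mr^2\to0$ and $\lambda mr^{3/2}=m^{-b}$. Define the observable measure
$$\Lambda:=\frac1{mr\rho}\sum_{\mathbf t}\delta_{\sqrt{m/r}\,|\Delta(t_1)|},$$
where the sum runs over spaced $k$-tuples of small breakpoints.

*Tuples that are not echoes.* Fix an interval of length $2kr$. Divide a tuple in this interval into blocks according to the unit that vanishes. By Lemma 4, the variables $Bu(t)$ of the one-point blocks have a bounded joint density, given hidden weights in $\mathcal G$. The probability that all these points are small is thus at most $C\prod\lambda\sqrt r/|\dot z(t)|$, with one factor for each of them.

Now sum over units and apply (13).

- By Lemma 5(i) and $\mathbb ER^{-1}<\infty$, each one-point block contributes a factor $O(\lambda mr^{3/2})=O(m^{-b})$.
- By Lemma 5(ii), each larger block contributes a factor $O(mr^2)$.

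A tuple that is not an echo has at least two blocks. If some block has more than one point, the product is $o(mr^2)$. Otherwise it is $O(m^{-bk})=O(1/m)$, which is also $o(mr^2)$. Every spaced tuple lies in one of $O(\rho/r)$ intervals of this length. Hence the tuples that are not echoes contribute mass $o_{\mathbb P}(1)$ to $\Lambda$.

*Echoes.* For an echo of layer $l$, formula (2) gives
$$\sqrt{m/r}\,|\Delta(t_1)|=\sqrt{2l/\alpha_l}\cdot\frac{|\dot z(t_1)|}{\sqrt{lr}}\cdot\Big|\sqrt{\alpha_lm/m_l}\;Bu(t_1)\Big|.$$
Given hidden weights in $\mathcal G$, the last factor is within $o(1)$ of $|G|$ in total variation, by Lemma 4. For two different units, these factors are jointly within $o(1)$ of independent copies.

Apply Lemma 9 to a bounded continuous function $\psi$ of the left side, with $\Psi_l(x)=\mathbb E\psi(\sqrt{2l/\alpha_l}\,x|G|)$. It shows that $\Lambda$ converges weakly on $(0,\infty)$, in probability, to
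$$\Lambda_\alpha:=\kappa\sum_{l=1}^Ll\alpha_l\,\mathrm{Law}\big(\sqrt{l/\alpha_l}\;\zeta\big),\qquad\zeta:=\sqrt2\,\xi|G|.$$

*Solving for the widths.* Fix a metric for weak convergence of finite measures on $(0,\infty)$. Choose a rational $\hat\alpha\in(0,\infty)^L$ that minimizes the distance from $\Lambda_{\hat\alpha}$ to $\Lambda$ up to $1/m$. Then $\Lambda_{\hat\alpha}\to\Lambda_\alpha$ in probability. It remains to show that, for any deterministic sequence, $\Lambda_{\alpha^{(i)}}\to\Lambda_\alpha$ implies $\alpha^{(i)}\to(\alpha_1,\dots,\alpha_L)$.

The total masses converge, so the sequence is bounded. Any limit point $\alpha'\in[0,\infty)^L$ satisfies $\Lambda_{\alpha'}=\Lambda_\alpha$, where terms with $\alpha'_l=0$ are omitted.

Integrate $x^{2\mathrm it}$ against both measures. For real $t$ near $0$, the common factor $\mathbb E\zeta^{2\mathrm it}$ is nonzero and can be cancelled. Exponentials with distinct frequencies are linearly independent on every interval. Therefore
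$$\sum_{l:\,\alpha'_l>0}l\alpha'_l\,\delta_{l/\alpha'_l}=\sum_{l=1}^Ll\alpha_l\,\delta_{l/\alpha_l}.$$
Multiplying both measures by $x$ gives
$$\sum_{l:\,\alpha'_l>0}l^2\,\delta_{l/\alpha'_l}=\sum_{l=1}^Ll^2\,\delta_{l/\alpha_l}.$$
Comparing total masses shows that every $\alpha'_l$ is positive. Rigidity then gives $\alpha'_l=\alpha_l$ for all $l$. ∎
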